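# Limits of Kelner and Levin resparsification at small space budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resparsification algorithm computes its sampling probabilities from its own random output. We determine the effect of this feedback. If $cn$ edges are stored and the resistances are refreshed after every coin flip, the worst-case spectral distortion is $\exp\Theta\big(\sqrt{(\log n)/c}+(\log n)/c\big)$ for every integer $256\le c\le n^{1/4}$, however the flips are scheduled. In particular it is $n^{\Theta(1/c)}$ for $c=o(\log n)$, where earlier analyses are vacuous and independent sampling can disconnect the graph. For the original algorithm of Kelner and Levin we find the sharp threshold for accuracy $1\pm\varepsilon$. It requires $1+\varepsilon$ times as many samples as independent sampling.

## 1 Introduction

Kelner and Levin [12] sparsify a stream of edges by repeatedly thinning a stored graph according to its own effective resistances. Their aim was to reproduce the independent sampling of Spielman and Srivastava [16] in one pass. Cohen, Musco and Pachocki [6] observed that the resulting samples are dependent, which the original analysis had not taken into account.

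Calandriello, Lazaric and Valko [4] analyzed the dependent process with martingales and obtained a budget of $O(n\log^2 n/\varepsilon^2)$ edges. Pachocki [15] and Kyng, Pachocki, Peng and Sachdeva [13] obtained $O(n\log n/\varepsilon^2)$ for close variants; see also [5]. These proofs freeze or stop the process once the stored graph becomes inaccurate, since its resistances can then no longer be trusted. So does the recent analysis of online sampling by Goranci et al. [11]. This leaves two questions. Does the dependence really change the behavior of the sample? And what happens with $o(n\log n)$ edges, when the algorithm keeps running on its own inaccurate output?

In this note we answer both with matching upper and lower bounds. For the original algorithm, the dependence raises the required budget by a factor of exactly $1+\varepsilon$. Below that budget it fails even on a path. We then strengthen the dependence by refreshing the resistances after each coin flip. The threshold disappears, and $cn$ edges give distortion $n^{\Theta(1/c)}$ for $256\le c\le\log n$. Moreover, $O(n/\varepsilon^2)$ edges preserve any given effective resistance within $1\pm\varepsilon$ with probability $0.99$. The main tool is a concentration inequality for the resparsification game of [13, 15] in which leverage is measured in the current random matrix, however inaccurate that matrix is. It needs neither freezing nor logarithmic oversampling.

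Processes that refresh leverage scores after each step also appear in [2, 9, 14]. There the steps keep the suitably scaled inverse unbiased, whereas here they keep the Laplacian unbiased. A one-dimensional relative is priority sampling [10]. Our lower bounds concern resparsification by effective resistances, not all algorithms. Other methods achieve $O(n/\varepsilon^2)$ edges offline [1] and $n\varepsilon^{-2}\mathrm{poly}(\log\log n)$ in a stream [8].

## 2 Background

### 2.1 Notation

Let $\mathcal G$ be a connected graph with $n$ vertices, $m$ edges and weights $a_e>0$. Its Laplacian is $L_{\mathcal G}=\sum_e a_eb_eb_e^{\mathsf T}$, where $b_e$ is the signed incidence vector of $e$. The edges arrive in an order fixed in advance. We write $\preceq$ for the Löwner order and $\log$ for the natural logarithm.

The effective resistance in a graph $\mathcal H$ between the ends of $e$ is given by
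$$1/r_{\mathcal H}(e)=\min\{x^{\mathsf T}L_{\mathcal H}x:\ b_e^{\mathsf T}x=1\}.$$
It can only decrease when the Laplacian increases. The *leverage* $\ell_{\mathcal H}(e)$ of an edge is its weight in $\mathcal H$ times $r_{\mathcal H}(e)$. Leverages sum to at most $n-1$.

We regard $v_e=\sqrt{a_e}\,(L_{\mathcal G}^{+})^{1/2}b_e$ as a vector in $\mathbf 1^\perp$, a space of dimension $d=n-1$. Then $\sum_e v_ev_e^{\mathsf T}=I$.

### 2.2 Resparsification in the Semi-Streaming Setting

**Definition 1.** The *distortion* $\Delta(\mathcal H)$ is the least $K\ge1$ with $L_{\mathcal G}/K\preceq L_{\mathcal H}\preceq KL_{\mathcal G}$. A reweighted subgraph $\mathcal H$ is a $(1\pm\varepsilon)$-*sparsifier* if $(1-\varepsilon)L_{\mathcal G}\preceq L_{\mathcal H}\preceq(1+\varepsilon)L_{\mathcal G}$.

Our first algorithm is that of [12] in the single-edge formulation of [4]. We compute the resistances of the stored graph exactly and omit the safety factor $\alpha$.

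> **Algorithm 1 (Kelner and Levin).** Fix an integer $c\ge1$ and let $N=c(n-1)$. Each stored copy of an edge $e$ has weight $a_e/(N\tilde p_e)$. When an edge arrives:
> 1. Give it $\tilde p_e=1$ and add $N$ copies of it to $\mathcal H$.
> 2. For every edge $e$ of $\mathcal H$, compute $\tilde p_e^{\,\rm new}=\min\{\tilde p_e,\ a_er_{\mathcal H}(e)/(n-1)\}$.
> 3. Keep each copy independently with probability $\tilde p_e^{\,\rm new}/\tilde p_e$, and set $\tilde p_e\leftarrow\tilde p_e^{\,\rm new}$.

The second stores one copy of each edge, as in [13, 15], and flips one coin at a time.

> **Algorithm 2 (sequential resparsification).** Fix $c>2$. When an edge arrives:
> 1. Add it to $\mathcal H$ with its weight.
> 2. Make any number of *moves*. A move picks an edge $e$ of the current $\mathcal H$ and $\pi\in(0,1)$ with $\ell_{\mathcal H}(e)/\pi\le2/c$. With probability $\pi$ it divides the weight of $e$ by $\pi$, and otherwise it deletes $e$.
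> 3. Read the next edge, or return $\mathcal H$, only when every edge has leverage greater than $1/c$.

A *rule* for choosing moves may depend on $\mathcal G$ and on the whole past, provided it terminates almost surely. The simplest rule flips a fair coin for any edge of leverage at most $1/c$. Under every rule, at most $cn$ edges are stored and no bridge is deleted.

**Theorem 1.** There are absolute constants $C,\gamma>0$ such that the output $\mathcal H$ of Algorithm 2 satisfies the following.

**(a)** Let $c\ge256$ and $0<\delta\le1/2$. For every stream and every rule, with probability at least $1-\delta$,
$$\log\Delta(\mathcal H)\le C\left(\sqrt{\frac{\log(n/\delta)}c}+\frac{\log(n/\delta)}c\right).$$
For each fixed pair of vertices, $|\log(r_{\mathcal H}/r_{\mathcal G})|$ obeys the same bound with $\log(1/\delta)$ in place of $\log(n/\delta)$. In addition, $\mathbb E[L_{\mathcal H}^+]\preceq(1+128/c)L_{\mathcal G}^+$.

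**(b)** Let $n$ be large and let $5\le c\le n^{1/4}$ be an integer. There is a stream, forming a simple graph with weights in $[1,n]$, on which every rule has the following outcome with probability $1-o(1)$. One weighted degree is too large, and another is too small, by a factor of at least
$$\exp\left\{\gamma\left(\sqrt{\frac{\log n}c}+\frac{\log n}c\right)\right\}.$$

Part (a) does not depend on $m$ or on the weights. To cover all intermediate graphs, apply it to each prefix, on the range of its Laplacian, with $\delta/m$ in place of $\delta$. We have not optimized the constant 256, and we make no claim about running time.

For constant $c$, independent sampling behaves differently on both sides. With high probability it disconnects the complete graph, yet it overestimates no quadratic form by more than $O(\log n)$. Feedback replaces both behaviors by a power of $n$.

**Theorem 2.** Fix $\varepsilon,\zeta\in(0,1)$ and let $h(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon$. On every stream, the output of Algorithm 1 fails to be a $(1\pm\varepsilon)$-sparsifier with probability at most
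$$2n\exp\{-c\,h(\varepsilon)/(1+\varepsilon)\}.$$
If $c\le(1-\zeta)(1+\varepsilon)(\log n)/h(\varepsilon)$, then on the unweighted path it fails with probability $1-o(1)$.

By the matrix Chernoff bound [17], $N$ independent samples fail with probability at most $2ne^{-c\,h(\varepsilon)}$. Hence there are budgets at which independent sampling succeeds on every graph and Algorithm 1 fails on a path.

## 3 Proof of Theorem 1

**Step 1 (the game).** Let $v_1,\dots,v_m$ be any nonzero vectors in $\mathbb R^d$ with $\sum_f v_fv_f^{\mathsf T}=I$, and put $M(w)=\sum_f w_fv_fv_f^{\mathsf T}$. For $0<\theta<1$, a $\theta$-*game* starts from $w=(1,\dots,1)$. At each step the player may pick an index $e$, depending on the past, and replace $w_e$ by a random variable with conditional mean $w_e$ and values in
$$J=\big[\,0,\ \theta/(v_e^{\mathsf T}M^{-1}v_e)\,\big].$$
Here $M$ is the matrix just before the step. In [13, 15] the corresponding constraint uses the initial matrix.

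The mean condition forces $w_e\in J$, so $M-w_ev_ev_e^{\mathsf T}\succeq(1-\theta)M$. Thus $M(w)$ stays positive definite as $w_e$ ranges over $J$. The leverage $w_ev_e^{\mathsf T}M(w)^{-1}v_e$ is increasing in $w_e$ by the Sherman–Morrison formula. It is at most $\theta$ at the right end of $J$, and hence throughout $J$.

**Proposition 1.** Let $M_t$ be the matrices of a $\theta$-game with $\sigma=128\theta\le1$. For every integer $1\le p\le1/\sigma$, every $x>0$ and every unit vector $y$,
$$\mathbb P\big(\exists t:\ \|\log M_t\|\ge x\big)\le2d\,e^{\sigma p^2-px},\qquad
\mathbb P\big(\exists t:\ |\log y^{\mathsf T}M_t^{-1}y|\ge x\big)\le2e^{\sigma p^2-px}.$$
Also $\mathbb E[M_\tau^{-1}]\preceq(1+\sigma/2)I$ for every almost surely finite stopping time $\tau$.

We prove this in Steps 2 and 3.

**Step 2 (correcting the matrix).** In the spirit of Burkholder's method [3], we look for potentials that are concave along every allowed step. The natural candidates $\operatorname{Tr}M^{\pm p}$ are convex. The next lemma, proved in Section 4, supplies a small perturbation of $M$ that reverses their curvature.

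**Lemma 1.** Let $p\ge1$ and $\eta=64\theta p\le1/2$. There is a smooth matrix function $D(w)$ on $\{w\ge0:M(w)\succ0\}$ with $0\preceq D\preceq\eta M$ and the following property. Put $X_\pm=M\pm D$, and let primes denote derivatives in $w_e$. Wherever $0<w_ev_e^{\mathsf T}M^{-1}v_e\le\theta$,
$$D''\succeq2p\,X'X^{-1}X'\qquad\text{for both }X=X_+\text{ and }X=X_-.\tag{1}$$

**Step 3 (four supermartingales).** We claim that
$$\operatorname{Tr}X_-^{p},\qquad\operatorname{Tr}X_+^{-p},\qquad(y^{\mathsf T}X_-^{-1}y)^{-p},\qquad(y^{\mathsf T}X_+^{-1}y)^{p}\tag{2}$$
are concave functions of $w_e$ on $J$. By continuity it suffices to consider its interior.

In an eigenbasis of $X$ we have $\operatorname{Tr}(X^kX'X^{r-k}X')=\sum_{i,j}\lambda_i^k\lambda_j^{r-k}(X'_{ij})^2$. This is convex in $k$ and symmetric about $r/2$, so it is nondecreasing in $|k-r/2|$. For $X=X_-$ we have $X''=-D''$, and therefore
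$$\begin{aligned}(\operatorname{Tr}X^p)''&=-p\operatorname{Tr}(X^{p-1}D'')+p\sum_{k=0}^{p-2}\operatorname{Tr}(X^kX'X^{p-2-k}X')\\&\le p\operatorname{Tr}\big[X^{p-1}\big((p-1)X'X^{-1}X'-D''\big)\big].\end{aligned}$$
For $X=X_+$ we have $X''=D''$, and therefore
$$\begin{aligned}(\operatorname{Tr}X^{-p})''&=-p\operatorname{Tr}(X^{-p-1}D'')+p\sum_{k=1}^{p+1}\operatorname{Tr}(X^{-k}X'X^{k-p-2}X')\\&\le p\operatorname{Tr}\big[X^{-p-1}\big((p+1)X'X^{-1}X'-D''\big)\big].\end{aligned}$$
Both bounds are nonpositive by (1).

For the other two functions we use the Cauchy–Schwarz inequality
$$(u^{\mathsf T}X'u)^2\le(u^{\mathsf T}Xu)(u^{\mathsf T}X'X^{-1}X'u).\tag{3}$$
For fixed $u\ne0$, the function $\psi=u^{\mathsf T}X_-u$ satisfies $\psi\psi''\le-2p(\psi')^2$ by (1) and (3). So $\psi^p$ is concave. The third function in (2) is the minimum of $\psi^p$ over $y^{\mathsf T}u=1$, and is therefore concave.

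For the fourth, let $R=y^{\mathsf T}X_+^{-1}y$, $u=X_+^{-1}y$ and $Q=u^{\mathsf T}X_+'X_+^{-1}X_+'u$. Then $(R')^2\le RQ$ and $R''=2Q-u^{\mathsf T}D''u\le-2(p-1)Q$. Hence $RR''+(p-1)(R')^2\le0$, which proves the claim.

By Jensen's inequality, the four functions are nonnegative supermartingales. Initially $X_-\preceq I\preceq X_+$, so they start at values at most $d,d,1,1$. At all times $X_-\succeq e^{-2\eta}M$ and $X_+\preceq e^{2\eta}M$. Each deviation in Proposition 1 therefore forces the corresponding function to reach $e^{px-2\eta p}=e^{px-\sigma p^2}$. The maximal inequality for nonnegative supermartingales gives both tail bounds.

Finally take $p=1$. Since $M^{-1}\preceq(1+\eta)X_+^{-1}$, optional stopping for the fourth function gives $\mathbb E[y^{\mathsf T}M_\tau^{-1}y]\le1+\sigma/2$. This proves Proposition 1.

**Step 4 (putting everything together).** In Algorithm 2, let $a_ew_e$ be the current weight of $e$, with $w_e=1$ for edges not yet seen. Then $M(w)$ is the normalized Laplacian of $\mathcal H$ together with the unseen edges. Hence $w_ev_e^{\mathsf T}M^{-1}v_e\le\ell_{\mathcal H}(e)$, and the algorithm plays a $\theta$-game with $\theta=2/c$ and $\sigma=256/c$.

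For $L\ge1$, choose $p=\min\{\lceil\sqrt{L/\sigma}\rceil,\lfloor1/\sigma\rfloor\}$ and $x=\sigma p+L/p$. Then
$$e^{\sigma p^2-px}=e^{-L},\qquad x\le3\sqrt{\sigma L}+2\sigma L.$$
Taking $L=\log(2n/\delta)$ bounds the distortion. Taking $L=\log(2/\delta)$, with $y$ proportional to $(L_{\mathcal G}^+)^{1/2}b$, bounds the resistance of the pair with incidence vector $b$. The last claim of Proposition 1 bounds $\mathbb E[L_{\mathcal H}^+]$. This proves (a).

Part (b) follows from the next lemma, proved in Section 5.

**Lemma 2.** In the setting of Theorem 1(b), there is a stream on which both degree errors can be taken to be at least $n^{1/(40c)}$ if $c\le(\log_2n)/32$, and at least $1+\Omega(\sqrt{(\log n)/c})$ otherwise.

In the first range $(\log n)/c$ dominates its square root. In the second it is at most a constant times its square root. $\square$

## 4 Proof of Lemma 1 (the correction matrix)

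The matrix $D$ charges each edge a fraction of its weight that grows with its leverage. This makes $D$ convex in the weight being changed. A step also changes the charges of all other edges, which creates new fluctuations. To absorb them, we measure leverage in $M-D$ itself.

**Step 1 (a fixed point).** For $g\in(0,\infty)^m$, define
$$z_f=w_f+8\theta g_f,\qquad s_f=\frac{w_f}{z_f},\qquad D=\eta\sum_fs_fw_f\,v_fv_f^{\mathsf T},\qquad A_f=\eta s_f(1-s_f)w_f\,v_fv_f^{\mathsf T}.$$
Since $0\le s_f<1$ and $\eta\le1/2$,
$$0\preceq D\preceq\eta M,\qquad\sum_fA_f\preceq\frac M8\preceq\frac{X_-}4.\tag{4}$$
Put
$$\Phi_f(g)=\frac1{v_f^{\mathsf T}X_-^{-1}v_f}=\min\{x^{\mathsf T}X_-x:\ v_f^{\mathsf T}x=1\},$$
and let $x_f$ be the minimizer. We solve $g=\Phi(g)$ by a contraction in logarithmic coordinates, as Cohen and Peng [7] do for Lewis weights.

We have $\partial X_-/\partial\log g_j=A_j$, so
$$\frac{\partial\log\Phi_f}{\partial\log g_j}=\frac{x_f^{\mathsf T}A_jx_f}{x_f^{\mathsf T}X_-x_f}\ge0.$$
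By (4), the sum over $j$ is at most $1/4$. Thus $\log g\mapsto\log\Phi(g)$ is a contraction of $\mathbb R^m$ in the maximum norm. Its unique fixed point $g(w)$ is smooth by the implicit function theorem. This defines $D(w)$.

Now fix $w$ and $e$ as in the lemma, and hold the vectors $x_f$ at their values at this point. As a function of $w_e$, the difference $x_f^{\mathsf T}X_-x_f-g_f$ is nonnegative and vanishes at the given point. Consequently
$$g_f'=x_f^{\mathsf T}X_-'x_f,\qquad g_f''\le-x_f^{\mathsf T}D''x_f.\tag{5}$$

**Step 2 (first derivatives).** Write $V=v_ev_e^{\mathsf T}$ and $\rho_f=g_f'/g_f$. Note that $w_f'$ is 1 for $f=e$ and 0 otherwise. Differentiation gives
$$\Big(\frac{w_f^2}{z_f}\Big)'=s_f(2-s_f)w_f'-8\theta s_f^2g_f',\qquad
\Big(\frac{w_f^2}{z_f}\Big)''=\frac{2(w_f'-s_fz_f')^2}{z_f}-8\theta s_f^2g_f''.\tag{6}$$
Since $8\theta s_f^2g_f=s_f(1-s_f)w_f$, the first identity yields
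$$X_\pm'=(1\pm\beta)V\mp F,\qquad\text{where }\ \beta=\eta s_e(2-s_e)\in[0,\tfrac12],\quad F=\sum_f\rho_fA_f.\tag{7}$$
The variational formula for $g_e$ gives $(v_e^{\mathsf T}x_f)^2\le g_f/g_e$. By (4), (5) and (7), it follows that $|\rho_f|\le1/g_e+\frac14\max_j|\rho_j|$ for every $f$. Maximizing over $f$ gives $\max_f|\rho_f|\le4/(3g_e)$, and in particular
$$|g_e'|\le4/3.\tag{8}$$

**Step 3 (bounding the fluctuation).** Let $S=\sum_f\rho_f^2A_f$. For all vectors $u,x$, Cauchy–Schwarz and (4) give
$$(u^{\mathsf T}Fx)^2\le\tfrac18(u^{\mathsf T}Mu)(x^{\mathsf T}Sx).$$
Choosing $u=M^{-1}Fx$ shows that $FM^{-1}F\preceq S/8$. Also $VM^{-1}V\preceq V/g_e$, because $M\succeq X_-$.

For symmetric $P$ and $Q$ we have $(P+Q)M^{-1}(P+Q)\preceq\frac43PM^{-1}P+4QM^{-1}Q$. Apply this to (7), using $X_-^{-1}\preceq2M^{-1}$ and $X_+^{-1}\preceq M^{-1}$. The resulting bounds are $\frac83V/g_e+S$ and $3V/g_e+S/2$, respectively. Hence
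$$X'X^{-1}X'\preceq3V/g_e+S\qquad\text{for }X=X_\pm.\tag{9}$$

**Step 4 (curvature of the chosen edge).** The hypothesis gives $w_e/g_e=w_ev_e^{\mathsf T}X_-^{-1}v_e\le2\theta$. So $s_e\le1/5$ and $z_e\le10\theta g_e$. By (8) and $8\theta\le1/16$,
$$1-s_ez_e'=1-s_e-8\theta s_eg_e'\ge\tfrac45-\tfrac1{60}\ge\tfrac34.$$
Therefore
$$\frac{2\eta(1-s_ez_e')^2}{z_e}\ge\frac{128\,\theta p\cdot(9/16)}{10\,\theta g_e}\ge\frac{6p}{g_e}.$$
In the second identity of (6), we keep this square and discard the squares with $f\ne e$. We obtain
$$D''\succeq\frac{6p}{g_e}V-\sum_f\frac{g_f''}{g_f}A_f.\tag{10}$$

**Step 5 (a maximum principle).** Let
$$\mu=\max\Big\{0,\ \max_f\big(g_f''/g_f+2p\rho_f^2\big)\Big\}.$$
By (10), (4) and (9), for $X=X_\pm$,
$$D''\succeq2p\,(3V/g_e+S)-\frac\mu4X_-\succeq2p\,X'X^{-1}X'-\frac\mu4X_-.\tag{11}$$
Insert the case $X=X_-$ into (5) and apply (3) with $u=x_f$. This gives
$$g_f''\le-2p\,\frac{(g_f')^2}{g_f}+\frac\mu4\,g_f\qquad\text{for every }f.$$
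Thus $\mu\le\mu/4$, so $\mu=0$, and (11) is the desired inequality (1). $\square$

## 5 Proof of Lemma 2 (lower bound for every rule)

**Step 1 (lifetimes and gadgets).** We use the coupling of [13], which is closely related to the dominating variables of [4]. Give each edge an independent *lifetime* $\Lambda_e$ with $\mathbb P(\Lambda_e\ge x)=1/x$ for $x\ge1$. A move that tries to give $e$ the weight $xa_e$ succeeds exactly when $\Lambda_e\ge x$. This reproduces the law of Algorithm 2 under every rule.

Our graph consists of gadgets that share only a root $o$, so no gadget affects the resistances inside another. We use $\lfloor n^{2/3}\rfloor$ copies of each of at most two gadgets, each with $O(n^{1/4})$ vertices. The remaining vertices are attached to $o$ by unit edges. If an event about the lifetimes in a gadget has probability at least $n^{-1/2}$, then it occurs in some copy with probability $1-o(1)$.

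A $k$-*fan* has a tip $t$ and vertices $u_1,\dots,u_k$. First come the heavy edges $ou_i$ of weight $n$, and then the light edges $u_it$ of weight 1. Let $W$ be the current weighted degree of $t$ in $\mathcal H$.

Suppose that $W\le n/2$ has held so far. Each heavy edge carries at least half the degree of its endpoint $u_i$. Its leverage is then at least $1/2>2/c$, so it has never been moved. Every stored light edge $e$ satisfies
$$1/W\le r_{\mathcal H}(e)\le1/W+2/n\le2/W.$$
The lower bound comes from the cut around $t$. For the upper bound, route a unit flow into $t$ through the light edges in proportion to their weights. Its energy is $1/W$ on the light edges and at most $2/n$ on the heavy ones. Two facts follow.

- **(F1)** A move on a light edge tries a weight of at most $2W/c$.
- **(F2)** At the end, each surviving light edge has weight greater than $W/(2c)$. In particular, fewer than $2c$ light edges survive.

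**Step 2 (a large degree, for $c\le(\log_2n)/32$).** Use a $2c$-fan and let $K=n^{1/(4c)}/2$. With probability $(2K)^{-2c}=n^{-1/2}$, all light edges have lifetimes in $[K,2K)$. On this event $W\le4cK\le n/2$ throughout.

By (F2), some light edge is deleted. The last such deletion tries a weight greater than $K$, so by (F1) it happens when $W>cK/2$. The deleted edge carries at most $2W/c\le W/2$, and $W$ never decreases afterwards. The final degree of $t$ is therefore at least $cK/4$, while its true degree is $2c$. The ratio is at least $n^{1/(4c)}/16\ge n^{1/(8c)}$.

**Step 3 (a small degree, for $c\le(\log_2n)/32$).** This gadget exposes the edges of a vertex to deletion one after another. Let $k=\lfloor(\log_2n)/4\rfloor$ and
$$T_i=8c\Big(1+\frac1{8c}\Big)^i,\qquad a_0=T_0,\qquad a_i=\frac{T_{i-1}}{8c}\quad(1\le i\le k).$$
Then $a_i\ge1$ and $a_0+\dots+a_i=T_i$. For large $n$ we have $4T_k\le n$. The vertices are $o,o',t,u_0,\dots,u_k$, and the edges arrive in this order:

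1. the heavy edge $oo'$ of weight $n$;
2. the light edges $ou_i$ and $u_it$, both of weight $a_i$, for $0\le i\le k$;
3. the heavy edges $o'u_i$ of weight $n$, for $i=k,k-1,\dots,1$.

With probability $4^{-k}\ge n^{-1/2}$, all light edges with $i\ge1$ have lifetimes less than 2. Assume this event.

Until $o'u_i$ arrives, each edge at $u_i$ carries at least half the degree of $u_i$, and so cannot be moved. In particular the edges at $u_0$ are never moved. The total light weight stays at most $4T_k\le n$. The heavy edges form a star, so each has leverage at least $1/2$ and is never moved either.

Consider the moves following the arrival of $o'u_i$. The paths from $o$ to $t$ through $u_0,\dots,u_{i-1}$ are intact and have total conductance $T_{i-1}/2$. Hence
$$r_{\mathcal H}(u_it)\le\frac2n+\frac2{T_{i-1}}\le\frac4{T_{i-1}}=\frac1{2ca_i}.$$
While $u_it$ survives, its weight is less than $2a_i$, so its leverage is less than $1/c$. The algorithm cannot proceed until this edge is gone.

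The final degree of $t$ is thus $a_0$, while its true degree is $T_k$. For large $n$,
$$T_k/a_0=(1+1/(8c))^k\ge2^{k/(8c)}\ge n^{1/(40c)}.$$

**Step 4 (both directions, for $c>(\log_2n)/32$).** Use $k$-fans with $k=16c$. Let $\xi=2\lfloor\sqrt{c\log n}/10\rfloor$, which is at most $c$. The indicators $B_e=\mathbb I\{\Lambda_e\ge2\}$ of the light edges are independent fair bits. For either sign, the standard entropy bound on binomial coefficients gives
$$\mathbb P\Big(2\sum_eB_e=k\pm\xi\Big)\ge\frac{e^{-\xi^2/k}}{k+1}\ge n^{-1/2}.$$
Condition on the bits of all fans, and fix a fan in which this event occurs with the desired sign. We show that no rule is likely to undo the deviation.

For a light edge of this fan, let $\hat w_e=B_e\max\{w_e,2\}$ if $e$ has not been deleted, and $\hat w_e=0$ otherwise. Unseen edges have $w_e=1$. Given $B_e=1$, a move that tries a weight $x\le2$ succeeds. One that tries $x>2$ succeeds with probability $\max\{w_e,2\}/x$. So the $\hat w_e$ are martingales under the conditional law. They are orthogonal, since a move changes only one of them.

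Let $\widehat W=\sum_e\hat w_e$, which starts at $k\pm\xi$. Stop when it has moved by more than $\xi/2$. Before this time $W\le\widehat W+2k\le50c\le n/2$. By (F1), all $\hat w_e$ lie in $[0,100]$ up to and including the stopping time. The stopped sum has variance at most $10^4k$, so the probability of ever stopping is at most
$$4\cdot10^4\,k/\xi^2=O(1/\log n).$$

If we never stop, (F2) shows that at the end $W\ge\widehat W-4c\ge10c$. By (F2) again, every survivor has weight greater than 5, so $W=\widehat W$. The degree of $t$ then has relative error at least $\xi/(2k)=\Omega(\sqrt{(\log n)/c})$, with the chosen sign. $\square$

## 6 Proof of Theorem 2 (threshold of the original algorithm)

Let $K=1+\varepsilon$. Give copy $j$ of edge $e$ an independent uniform variable $U_{e,j}\in[0,1]$, and keep it as long as $U_{e,j}\le\tilde p_e$. This realizes Algorithm 1. Given the history of the algorithm, the variable of a surviving copy is uniform on $[0,\tilde p_e]$.

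**Step 1 (upper bound).** Let $M_s$ be the normalized Laplacian of the stored and unseen edges after $s$ arrivals. Let $\tau$ be the first $s$ with $\|M_s-I\|>\varepsilon$, or $m$ if there is none. Up to and including step $\tau$, resistances are computed in graphs whose Laplacians are at most $KL_{\mathcal G}$. During these steps, therefore,
$$\tilde p_e\ge q_e:=\|v_e\|^2/(Kd).$$

We complete the thinning down to the deterministic levels $q_e$. Such a completion is used in [4, 15] to bound the quadratic variation. Here we apply it to the matrix itself, which loses no constant. Put
$$Z=\sum_{e,j}\frac{\mathbb I\{U_{e,j}\le q_e\}}{Nq_e}\,v_ev_e^{\mathsf T}.$$
Given the history up to $\tau$, a dropped copy contributes zero. The coefficient of a surviving or unseen copy has mean $1/(N\tilde p_e)$. Hence $M_\tau$ is the conditional expectation of $Z$.

The summands of $Z$ are independent and positive semidefinite, with norms at most $R=K/c$, and $\mathbb E Z=I$. For any such sum and every real $\lambda$, Tropp [17, Lemmas 3.4 and 5.8] gives $\mathbb E\operatorname{Tr}e^{\lambda Z/R}\le d\exp\{(e^\lambda-1)/R\}$. The trace exponential is convex, so Jensen's inequality gives the same bound for $M_\tau$. Markov's inequality with $\lambda=\log(1\pm\varepsilon)$ yields
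$$\mathbb P(\|M_\tau-I\|>\varepsilon)\le de^{-h(\varepsilon)/R}+de^{-h(-\varepsilon)/R}\le2ne^{-c\,h(\varepsilon)/K}.$$
Failure of the output implies this event.

**Step 2 (lower bound).** On a path, the resistance of a stored edge is the reciprocal of its total weight. The edges therefore evolve independently. Fix one, and let $k(x)=|\{j:U_{e,j}\le1/(dx)\}|$. At each step $\tilde p_e$ becomes $1/(dx)$, where $x\ge1$ is the largest total weight the edge has had so far. Its new weight is then $x\,k(x)/c$.

Since $k(K)\sim\mathrm{Bin}(cd,1/(dK))$ and $c=O(\log n)$, Stirling's formula gives
$$\mathbb P\big(k(K)=c+1\big)=(1+o(1))\,e^{-c/K}\frac{(c/K)^{c+1}}{(c+1)!}=\Omega(c^{-1/2})\,e^{-c\,h(\varepsilon)/K}.$$
On this event, each step with $x\le K$ produces a weight of at least $(1+1/c)x$. As $(1+1/c)^c\ge2>K$, the weight exceeds $K$ within $c$ steps.

Now condition only on the history up to the first time the weight exceeds $K$. The edge then has some number $k>c$ of copies, and the next step keeps each with probability $c/k$. The distribution $\mathrm{Bin}(k,c/k)$ has mean and mode $c$ and variance at most $c$. By Chebyshev's inequality, its mode has probability $\Omega(c^{-1/2})$. If exactly $c$ copies are kept, the weight equals its running maximum and never changes again.

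Each of the first $\lfloor n/2\rfloor$ edges takes part in at least $c+1$ steps. So these edges end with weight above $1+\varepsilon$ independently, each with probability at least
$$\Omega(1/c)\,e^{-c\,h(\varepsilon)/K}=\Omega\big(n^{-1+\zeta}/\log n\big).$$
With probability $1-o(1)$ one of them does, and the cut it defines violates the sparsifier condition. $\square$
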